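# Sharp Limits of Kron-based Model-order Reduction for Open First-order Chemical Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the asymptotic worst-case accuracy of Kron reduction for open single-species single-substrate chemical reaction networks (CRN) with one input, one output and a bounded number of measured complexes. Suppose that $k$ unmeasured complexes out of $n$ are removed, and that they are chosen optimally. For fixed $k$, we prove that the worst-case relative $\mathcal H_\infty$ error converges to $k/(2\pi+\sqrt{4\pi^2+k^2})$ as $n\to\infty$. We also give arbitrarily large networks in which every such reduction, of any order, has an error above 7.9%. Subsequently, we prove that for detailed-balanced networks and $k=o(\sqrt n)$ the worst-case error is asymptotic to $k/\sqrt{en}$. Finally, we discuss the two extremal networks, a linear pathway and a limiting case of McKeithan's model.

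**Index Terms**—Kron reduction, minimax error, detailed balance, cycle decomposition, chemical reaction networks.

## I. Introduction

Kinetic models of biochemical processes often contain many more species than can be measured. Kron reduction removes intermediate complexes by taking a Schur complement, and the result is again a reaction network [2], [3]. For an open single-species single-substrate (SS) CRN, the model is

$$\Sigma:\qquad \dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$

where $x\in\mathbb R^n$ contains the concentrations, $u$ is the inflow and $y$ is the measurement. The accuracy of the reduced model depends on which complexes are removed.

In [2], complexes are removed one at a time on the basis of simulations. In [1], Prawira Negara, Burohman and Jayawardhana adapt the generalized Gramians of [4] to bound the $\mathcal H_\infty$ error for detailed-balanced SS CRN. They rank the complexes by this bound, and also apply the ranking to networks without detailed balance, including McKeithan's model [5]. Structured Gramians are used for biochemical networks in [6], and $\mathcal H_\infty$ bounds for interface-preserving network reduction are given in [7]. In [8], reversible Markov chains are compressed to a subset of states, with the error controlled by a Nyström approximation. These estimates depend on the given network. To our knowledge, the best guarantee that any selection rule for Kron reduction can offer has not been determined.

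A separate literature studies how the number of states limits a Markov chain. The Erlang distribution is the least variable phase-type distribution [9], and the one-way ring is the most coherent oscillator [10], [11]. Cycle decompositions and polygon inequalities bound cross-correlations in [12] and spectral peaks in [13]. The same two networks turn out to be extremal here, and we borrow the cycle method of [12], [13].

In this paper we study $E(n,k)$, the largest relative $\mathcal H_\infty$ error over networks with $n$ complexes when the best $k$ unmeasured complexes are removed. The networks have one input, one output and a bounded number of measured complexes. The first result is that, for every fixed $k\ge1$,

$$\lim_{n\to\infty}E(n,k)=c_k:=\frac{k}{2\pi+\sqrt{4\pi^2+k^2}}. \tag{2}$$

Since $c_1=0.07908\ldots$, even a very large network need not contain one negligible complex. The second result concerns the same quantity over detailed-balanced networks:

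$$E_{\rm db}(n,k)=(1+o(1))\frac{k}{\sqrt{en}}\qquad\text{for }1\le k=o(\sqrt n). \tag{3}$$

The lower bounds limit every possible improvement of the selection rule and of the error bound in [1]. The upper bounds hold for all graphs and rate constants in the respective classes. Their main difficulty is that a single set of complexes must be removable at all frequencies.

Section II formulates the problem and collects the tools. Sections III and IV prove (2) and (3). Section V discusses the extremal examples and compares (3) with the Gramian bound. Section VI concludes.

## II. Preliminaries

### A. Kron reduction of open SS CRN

Let $\mathcal V=\{1,\dots,n\}$. A *network* is a system (1) in which $A$ is Hurwitz, with nonnegative off-diagonal entries and nonpositive column sums, and $B,C^T\in\mathbb R^n$ are nonnegative. We write $M=-A^{-1}$ and $G(s)=C(sI-A)^{-1}B$, and assume $G(0)>0$. The network is *detailed-balanced* if $A\Xi$ is symmetric for a positive diagonal matrix $\Xi$. Complex $j$ is *measured* if $C_j>0$.

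Let $S$ be a set of unmeasured complexes, placed in the second block of a partition of the matrices. The Kron-reduced model of [1] is

$$\hat A=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad \hat B=B_1-A_{12}A_{22}^{-1}B_2,\qquad \hat C=C_1 .$$

It is a network with the same DC gain, and it inherits detailed balance. Denote its transfer function by $G_S$, and put

$$\operatorname{err}(S)=\frac{\|G-G_S\|_\infty}{\|G\|_\infty},\qquad E(n,k)=\sup_\Sigma\ \min_{|S|=k}\operatorname{err}(S).$$

The supremum is over networks with $n$ complexes, at most $p$ of them measured. The integer $p\ge1$ is fixed throughout. Restricting the supremum to detailed-balanced networks defines $E_{\rm db}(n,k)$.

For $z\in\mathbb C^n$ with $\operatorname{Re}z\ge0$, let

$$F(z)=C(\operatorname{diag}z-A)^{-1}B/G(0).$$

Let $z_S(s)$ be the vector with entries $0$ on $S$ and $s$ elsewhere. Block elimination gives $G_S(s)=G(0)F(z_S(s))$.

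Each $\operatorname{err}(S)$ is continuous in $A$. Adding $\delta(\mathbf 1\mathbf 1^T-nI)\Xi^{-1}$ to $A$, with $\delta>0$ small, makes the reaction graph strongly connected and preserves detailed balance (take $\Xi=I$ in the general case). We therefore assume strong connectivity in all proofs of upper bounds.

**Example II.1.** Consider the reactions $1\to2\to\dots\to n$ with unit rates, the reaction $n\to1$ with rate $1-\sigma$, and an outflow from $n$ with rate $\sigma\in(0,1]$. Let $B=e_1$ and $C=e_n^T$. Then $G(0)=1/\sigma$ and

$$G_S(s)=\frac1{(1+s)^{n-|S|}-1+\sigma}. \tag{4}$$

This network is a ring for $\sigma<1$ and a linear pathway for $\sigma=1$.

### B. Markov chain representation

Put $\eta=CM>0$. Consider the continuous-time chain that starts at $j$ with probability $\alpha_j=\eta_jB_j/G(0)$. It jumps from $j$ to $l\ne j$ at rate $q_{jl}=\eta_lA_{lj}/\eta_j$, and is absorbed in a state $\emptyset$ at rate $q_{j\emptyset}=C_j/\eta_j$. The total rate at $j$ is $-A_{jj}$.

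Let $T_j$ be the total time spent at $j$. Write $\mathbb E_j$ for expectation when the chain starts at $j$. Put $v_j(z)=\mathbb E_je^{-z\cdot T}$ and $v_\emptyset=1$. Conditioning on the first jump, and solving the resulting linear system, gives

$$z_jv_j=\sum_{l\in\mathcal V\cup\{\emptyset\}}q_{jl}(v_l-v_j),\qquad F(z)=\mathbb E\,e^{-z\cdot T}. \tag{5}$$

In particular $\|G\|_\infty=G(0)$. This construction does not use the condition on the column sums of $A$.

Let $h_j$ be the probability of visiting $j$, and $h_{lj}$ the same probability for the chain started at $l$. The Green function is $\mathbb E_lT_j=M_{jl}\eta_j/\eta_l$. Hence $m_j:=\mathbb ET_j=h_jM_{jj}$, and

$$d(j,l):=1-h_{jl}h_{lj}=1-\frac{M_{jl}M_{lj}}{M_{jj}M_{ll}} \tag{6}$$

does not depend on $B$ or $C$. Since $h_{jl}\ge h_{jo}h_{ol}$ for every $o$, the function $d$ is a metric. It is a bounded version of the logarithmic distances in [14]. We write $\mathcal B(o,r)$ for its closed balls.

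### C. Cycle and path expansions

Let $f_{jl}=m_jq_{jl}$ be the expected number of jumps from $j$ to $l$. For a matrix $X$, let $X^{[\gamma]}$ be obtained by deleting the rows and columns in $\gamma$.

Restart the chain with distribution $\alpha$ after each visit to $\emptyset$. Let $\Pi$ be the resulting irreducible jump matrix, and $\mu$ its invariant measure with $\mu_\emptyset=1$. Then $\mu_j\Pi_{jl}=f_{jl}$ for $j\in\mathcal V$.

Erase chronologically the loops that an excursion from $j$ makes before it returns to $j$. By the loop-erasure formula [15, Ch. 9], a given simple directed cycle $\gamma$ through $j$ is obtained with probability

$$\Pi(\gamma)\det(I-\Pi)^{[\gamma]}/\det(I-\Pi)^{[j]},$$

where $\Pi(\gamma)$ is the product of its transition probabilities. Let $f_\gamma$ be $\mu_j$ times this probability. By the Markov chain tree theorem, $\mu_j$ is proportional to $\det(I-\Pi)^{[j]}$, so $f_\gamma$ is the same for all $j\in\gamma$. These are the cycle fluxes of [16]. Since loop erasure keeps the first step of the excursion,

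$$f_{jl}=\sum_{\gamma\ni(j,l)}f_\gamma,\qquad \sum_{\gamma\ni\emptyset}f_\gamma=1. \tag{7}$$

We denote by $\mathcal C$ the set of simple cycles that avoid $\emptyset$.

We also use Mason's formula [17]. With $Z=\operatorname{diag}z$, it states that

$$[(Z-A)^{-1}]_{lj}=\sum_\gamma A(\gamma)\frac{\det(Z-A)^{[\gamma]}}{\det(Z-A)},$$

where $\gamma$ runs over simple paths from $j$ to $l$, and $A(\gamma)\ge0$ is the product of the rates along $\gamma$. The principal minors of $-A$ are positive. Hence $F$ is a convex combination of the functions

$$H_\gamma(z)=\frac{\det(Z-A)^{[\gamma]}}{\det(Z-A)}\cdot\frac{\det(-A)}{\det(-A)^{[\gamma]}}. \tag{8}$$

## III. Limits of Kron reduction for general open SS CRN

### A. Lower bound

A ring with a slow outflow has a resonance of relative width of order $1/n$. Removing one complex shifts the resonance by the same order.

**Proposition III.1.** *Fix $k\ge1$. In Example II.1, let $a=\sqrt{\pi^2+k^2/4}$ and $\sigma=2\pi a/n$. As $n\to\infty$, every $S$ with $|S|=k$ satisfies $\operatorname{err}(S)\ge c_k-o(1)$. For the ring with $k=1$, the bound $c_1-o(1)$ holds uniformly over all nonempty $S\subseteq\{1,\dots,n-1\}$.*

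*Proof.* Take $\omega=\frac{2\pi}n\left(1+\frac k{2n}\right)$ and $w=a+\pi+\mathrm ik/2$. For fixed $q\ge0$,

$$(n-q)\log(1+\mathrm i\omega)=2\pi\mathrm i+\frac{2\pi}n\big(\pi+\mathrm i(k/2-q)\big)+O(n^{-2}).$$

By (4), $G_S(\mathrm i\omega)/G(0)\to\zeta_q:=a/(w-\mathrm iq)$ when $|S|=q$. Since $|w|^2=2a(a+\pi)$, we have $\zeta_0=(1-\mathrm ic_k)/2$ and $\zeta_k=(1+\mathrm ic_k)/2$. This proves the first claim.

Now let $k=1$ and consider any sequence of nonempty sets $S$. Along a subsequence, one of three cases occurs.

- If $|S|=q$ is constant, then $|w-\mathrm iq|\le|w|+q-1\le q|w|$. Thus $|\zeta_q-\zeta_0|\ge a/|w|^2=c_1$.
- If $m=n-|S|$ is constant, then $G_S(\mathrm i\omega)/G(0)\to a/(a+\mathrm im)$.
- If both $|S|$ and $m$ tend to infinity, the limit is $0$, because $(1+\mathrm i\omega)^m=e^{2\pi\mathrm im/n}+O(1/n)$.

In the last two cases the limit lies on the circle $|\zeta-\frac12|=\frac12$. Its distance from $\zeta_0$ is at least $(1-c_1)/2>c_1$. ∎

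### B. Energy balance along cycles

Let $z=z_S(\mathrm i\omega)$ with $\omega\ge0$, where $S$ may be empty. Put $t_j=\omega m_j$ for $j\notin S$ and $t_j=0$ for $j\in S$. Multiply the first equation in (5) by $m_j\bar v_j$. The imaginary part is

$$t_j|v_j|^2=\sum_lf_{jl}\operatorname{Im}(\bar v_jv_l). \tag{9}$$

Summing the real parts, and using $\alpha_j+\sum_{l\in\mathcal V}f_{lj}=\sum_lf_{jl}$, gives

$$\sum_{j\in\mathcal V}\sum_lf_{jl}|v_l-v_j|^2=1-\sum_j\alpha_j|v_j|^2\le1. \tag{10}$$

Let $j^+$ be the successor of $j$ on a cycle $\gamma$. We use the estimates

$$|\operatorname{Im}(\bar v_jv_l)|\le|v_l-v_j|,\qquad \Big|\sum_{j\in\gamma}\operatorname{Im}(\bar v_jv_{j^+})\Big|\le\frac{|\gamma|}{2\pi}\sum_{j\in\gamma}|v_{j^+}-v_j|^2. \tag{11}$$

The first holds because $|v_j|\le1$. The second is a polygon inequality as in [12], [13]. After a discrete Fourier transform along $\gamma$, it reduces to $|\cot(\pi m/|\gamma|)|\le|\gamma|/\pi$ for $0<m<|\gamma|$.

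The next result allows us to apply (11) locally in the metric $d$.

**Proposition III.2.** *There are vertices $j_\gamma\in\gamma$ such that*

$$\sum_{\gamma\in\mathcal C}f_\gamma\sum_{j\in\gamma}d(j,j_\gamma)^2\le8n.$$

*Proof.* For $j\in\gamma\in\mathcal C$, put $\rho_j(\gamma)=\max_{l\in\gamma}(1-h_{lj})$. Fix $j$ and $u\in(0,1)$, and let $Y=\{l\in\mathcal V:1-h_{lj}>u\}\cup\{\emptyset\}$.

An excursion of the restarted chain from $j$ visits $\emptyset$ on average $1/\mu_j$ times. From any point of $Y$, it reaches $\emptyset$ before $j$ with probability at least $u$. It therefore meets $Y$ with probability at most $1/(u\mu_j)$.

Its loop erasure can meet $Y$ only if the excursion does. So the cycles through $j$ with $\rho_j(\gamma)>u$ have total flux at most $1/u$, and

$$\sum_{\gamma\in\mathcal C,\ \gamma\ni j}f_\gamma\rho_j(\gamma)^2\le\int_0^12u\cdot u^{-1}\,du=2.$$

Let $j_\gamma$ minimize $\rho_j(\gamma)$ over $j\in\gamma$. Then $d(j,j_\gamma)\le\rho_j(\gamma)+\rho_{j_\gamma}(\gamma)\le2\rho_j(\gamma)$. Summing over $j$ proves the claim. ∎

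### C. Selection of removed complexes

Fix $k$, and set $r=n^{-1/8}$ and $N=n^{3/4}$. We distinguish two cases, according to whether some ball of radius $r$ has more than $N$ elements. Throughout, $n$ is large in terms of $k$ and $p$.

**Proposition III.3.** *If every ball of radius $r$ has at most $N$ elements, then some set $S$ of $k$ unmeasured complexes has $\operatorname{err}(S)=O(n^{-1/16})$. The constant depends only on $k$ and $p$.*

*Proof.* Sum (9) over $j$ and expand by (7). By (10) and (11), the cycles in $\mathcal C$ of length at most $2N$ contribute at most $N/\pi$.

A longer cycle in $\mathcal C$ has at least half of its vertices outside $\mathcal B(j_\gamma,r)$. By Proposition III.2, these cycles satisfy $\sum f_\gamma|\gamma|\le16n/r^2$. The cycles through $\emptyset$ satisfy $\sum f_\gamma|\gamma\cap\mathcal V|\le n$. By the first estimate in (11), Cauchy–Schwarz and (10), these two families together contribute at most $\sqrt{17n}/r$. Thus, for every frequency and every removed set,

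$$\sum_jt_j|v_j|^2\le5N. \tag{12}$$

Put $\epsilon=n^{-1/16}$ and $J=\lceil10N/\epsilon^3\rceil+k$. Order the complexes by decreasing $m_j$. Let $\nu_j$ be the probability that $j$ is visited and ranks among the top $J$ visited complexes in this order. Then $\sum_j\nu_j\le J$, so we can choose $S$ with $\sum_{j\in S}\nu_j\le kJ/(n-p)$. This choice does not depend on the frequency.

Fix $\omega\ge0$, and let $S'=\{j\in S:\omega m_j\ge\epsilon\}$, $z=\mathrm i\omega\mathbf 1$ and $z'=z_{S'}(\mathrm i\omega)$. By (5),

$$|F(z')-F(z_S(\mathrm i\omega))|\le\sum_{j\in S\setminus S'}\omega m_j\le k\epsilon.$$

Let $U$ consist of the complexes $l$ with $|v_l(z)|<\epsilon$ and $|v_l(z')|<\epsilon$. By (12), at most $J$ complexes outside $U$ have $\omega m_l\ge\epsilon$. We split the trajectories into three classes.

- Those that meet $U$ contribute at most $\epsilon$ in modulus to each of $F(z)$ and $F(z')$, by the strong Markov property.
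- Those that avoid both $U$ and $S'$ contribute equally to $F(z)$ and $F(z')$.
- On a trajectory that avoids $U$ and visits $j\in S'$, the complex $j$ ranks among the top $J$. This class has probability at most $\sum_{j\in S}\nu_j$.

Consequently $\operatorname{err}(S)\le(k+2)\epsilon+2kJ/(n-p)=O(n^{-1/16})$. ∎

**Proposition III.4.** *Consider a sequence of networks with $n\to\infty$, each with a complex $o$ such that $|\mathcal B(o,r)|>N$. Let $S$ consist of the $k$ unmeasured complexes in $\mathcal B(o,2r)$ with the smallest $M_{jj}$. Then $\limsup\operatorname{err}(S)\le c_k$.*

*Proof.* Fix $\omega\ge0$, and put $t=\omega\max_{j\in S}M_{jj}$, $z=\mathrm i\omega\mathbf 1$ and $z'=z_S(\mathrm i\omega)$. Let $\Phi$ be the function $F$ of the auxiliary network $(A,e_o,e_o^T)$, and write $\phi_1=\Phi(z)$ and $\phi_2=\Phi(z')$.

The auxiliary chain starts and ends at $o$. By (6), it visits $j$ with probability $1-d(o,j)$. Its mean occupation times are therefore $\tilde m_j=(1-d(o,j))M_{jj}$.

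*Step 1: reduction to $\Phi$.* Let $\mathcal O$ be the event that the original chain visits $o$. Given $\mathcal O$, the part of the trajectory from the first arrival at $o$ to the last departure has the law of the auxiliary chain. It is independent of the remaining parts, whose occupation times we denote by $T'$. Thus

$$F(z)=\mathbb E[e^{-z\cdot T};\mathcal O^c]+\mathbb E[e^{-z\cdot T'};\mathcal O]\,\Phi(z),$$

and likewise for $z'$.

For $j\in S$, the probability of visiting $j$ but not $o$ is at most $1-h_{jo}\le2r$. Moreover $h_o\ge(1-2r)h_j$, so $\mathbb E[T_j';\mathcal O]\le m_j-h_o\tilde m_j\le4rM_{jj}$. It follows that

$$|F(z)-F(z')|\le4kr+\min\{|\phi_1|+|\phi_2|,\ |\phi_1-\phi_2|+4krt\}. \tag{13}$$

*Step 2: the effect of the removal.* Let $T''$ contain the occupation times between the first departure from $o$ and the first return. Conditioning on that excursion gives

$$1/\Phi(z)=M_{oo}\Big(z_o+|A_{oo}|\big(1-\mathbb E_o[e^{-z\cdot T''};\text{return}]\big)\Big).$$

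On $\operatorname{Re}z\ge0$, the modulus of $\partial(1/\Phi)/\partial z_j$ is therefore largest at $0$, where it equals $\tilde m_j\le M_{jj}$. Hence

$$|\phi_1-\phi_2|\le kt\,|\phi_1\phi_2|. \tag{14}$$

*Step 3: damping.* We apply Subsection III-B to the auxiliary network, at either $z$ or $z'$. Write $\phi=v_o\in\{\phi_1,\phi_2\}$. The only cycle through $\emptyset$ is $\emptyset\to o\to\emptyset$, so (10) gives

$$\sum_{\gamma\in\mathcal C}f_\gamma\sum_{j\in\gamma}|v_{j^+}-v_j|^2=1-|\phi|^2-|1-\phi|^2=2(\operatorname{Re}\phi-|\phi|^2).$$

Let $\chi_j=(2r-d(o,j))_+\le1$ and $X=\sum_j\chi_j\ge rN$. Let $\chi_\gamma$ be the mean of $\chi$ over $\gamma\in\mathcal C$. Then $|\gamma|\chi_\gamma\le X$. Since $\chi$ is 1-Lipschitz,

$$\sum_{j\in\gamma}(\chi_j-\chi_\gamma)^2\le\sum_{j\in\gamma}(\chi_j-\chi_{j_\gamma})^2\le\sum_{j\in\gamma}d(j,j_\gamma)^2.$$

Multiply (9) by $\chi_j$, sum over $j$, and write $\chi_j=\chi_\gamma+(\chi_j-\chi_\gamma)$ on each cycle in $\mathcal C$. Apply the polygon inequality to the first part. Apply Cauchy–Schwarz and Proposition III.2 to the second. The edge $o\to\emptyset$ contributes at most $1$, so

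$$\sum_j\chi_jt_j|v_j|^2\le\frac X\pi(\operatorname{Re}\phi-|\phi|^2)+\sqrt{8n}+1.$$

By the choice of $S$, every unmeasured $j\in\mathcal B(o,2r)\setminus S$ has $t_j=\omega\tilde m_j\ge(1-2r)t$. Stopping at the first visit to $j$ shows that $|\phi|\le|v_j|+2r$. At most $k+p$ complexes of the ball are excluded. Dividing by $X/\pi$ and using $X\ge n^{5/8}$ gives

$$\pi t(1-2r)\Big(1-\frac{k+p}{n^{5/8}}\Big)(|\phi|-2r)_+^2\le\operatorname{Re}\phi-|\phi|^2+4\pi n^{-1/8}. \tag{15}$$

*Step 4: passage to the limit.* Choose any frequency for each network. Pass to a subsequence along which $t$ converges in $[0,\infty]$ and $\phi_1,\phi_2$ converge, and use the same symbols for the limits.

If $t=\infty$, then (15) forces $\phi_1=\phi_2=0$, and the right side of (13) tends to zero. If $t<\infty$, it suffices by (13) to prove $|\phi_1-\phi_2|\le c_k$. By (14), we may assume that $\phi_1,\phi_2$ are distinct and nonzero.

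Put $W_m=1/\phi_m$ for $m=1,2$, and $\Delta=|W_1-W_2|$. By (14) and (15), $\Delta\le kt$ and

$$\operatorname{Re}W_m\ge1+\pi t\ge b:=1+\pi\Delta/k.$$

Choose $0\le y_m\le|W_m-b|$ with $y_1+y_2=\Delta$. Then

$$|W_1W_2|^2\ge(b^2+y_1^2)(b^2+y_2^2)=(b^2-y_1y_2)^2+b^2\Delta^2.$$

The right side is always at least $b^2\Delta^2$. If $\Delta\le2b$, it is at least $(b^2+\Delta^2/4)^2$, because $y_1y_2\le\Delta^2/4\le b^2$. With $\delta=\min\{\Delta,2b\}$, we obtain

$$|\phi_1-\phi_2|=\frac\Delta{|W_1W_2|}\le\frac\delta{b^2+\delta^2/4}\le\Big(\frac1\delta+\frac{2\pi}k+\Big(\frac{\pi^2}{k^2}+\frac14\Big)\delta\Big)^{-1}\le c_k.$$

The last step is the inequality of arithmetic and geometric means. ∎

**Theorem III.5.** *For all fixed $k,p\ge1$,*

$$\lim_{n\to\infty}E(n,k)=\frac k{2\pi+\sqrt{4\pi^2+k^2}}.$$

*Proof.* Proposition III.1 gives the lower bound. Every sequence of strongly connected networks with $n\to\infty$ has a subsequence to which Proposition III.3 or Proposition III.4 applies. This gives the upper bound. ∎

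## IV. Limits of Kron reduction for detailed-balanced SS CRN

Under detailed balance, $K=-\Xi^{-1/2}A\Xi^{1/2}$ is a *Stieltjes matrix*: it is symmetric positive definite, with nonpositive off-diagonal entries. We may replace $-A$ by $K$ in (8). Put

$$\Gamma(s)=(K+sI)^{-1},\qquad P(s)=I-s\Gamma(s)=K\Gamma(s).$$

For real $s\ge0$, the entries of $\Gamma(s)$ are nonnegative. The Sherman–Morrison formula gives

$$(K+sI-se_je_j^T)^{-1}=\Gamma+s\,\Gamma e_je_j^T\Gamma/P_{jj}. \tag{16}$$

Let $D\ge0$ be diagonal. Diagonalizing $K^{-1/2}DK^{-1/2}$ shows that

$$[(K+sD)^{-1}]_{jj}=\sum_m\frac{w_m}{1+s\lambda_m}\qquad\text{with }w_m,\lambda_m\ge0. \tag{17}$$

By (16), $1/P_{jj}(s)-1$ is $s$ times such a function. Hence, for $\omega>0$,

$$\frac1{|P_{jj}(\mathrm i\omega)|}\le1+\sqrt2\Big(\frac1{P_{jj}(\omega)}-1\Big)\le\frac{\sqrt2}{P_{jj}(\omega)}. \tag{18}$$

### A. A maximal inequality

The next estimate lets each complex have its own worst frequency. The proof follows Stein's idea [18] of comparing with a positive family and bounding the difference by a square function.

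**Proposition IV.1.** *Let $K$ be an irreducible Stieltjes matrix, let $b\ge0$ be a nonzero vector, and put*

$$\beta_j=\sup_{\omega>0}\frac\omega{P_{jj}(\omega)}\max\big\{|(\Gamma(\omega)b)_j|^2,\ |(\Gamma(\mathrm i\omega)b)_j|^2\big\}.$$

*Then $\sum_j\beta_j\le13\,b^TK^{-1}b$.*

*Proof.* Apply (5) to the system $(-K,b,b^T)$, and let $\tau=\sum_jT_j$. By (16) and convexity of the exponential,

$$\frac{\omega(\Gamma(\omega)b)_j^2}{P_{jj}(\omega)}=b^TK^{-1}b\ \mathbb E\big[e^{-\omega(\tau-T_j)}-e^{-\omega\tau}\big]\le b^TK^{-1}b\ \mathbb E[T_j/\tau].$$

The suprema of these terms thus have sum at most $b^TK^{-1}b$.

Next let $g(\omega)=\omega(\Gamma(\mathrm i\omega)+\mathrm i\Gamma(\omega))b=\psi_\omega(K)b$, where

$$\psi_\omega(\lambda)=\frac{(1+\mathrm i)\omega\lambda}{(\lambda+\mathrm i\omega)(\lambda+\omega)},\qquad \Big|\frac{\omega\,\partial_\omega\psi_\omega}{\psi_\omega}\Big|=\frac{|\lambda^2-\mathrm i\omega^2|}{|\lambda+\mathrm i\omega|(\lambda+\omega)}\le1.$$

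Since $g(0)=0$ and $\omega P_{jj}(\omega)$ is increasing,

$$\sup_{\omega>0}\frac{|g_j|^2}{\omega P_{jj}(\omega)}\le\int_0^\infty\frac{2|g_j||g_j'|}{\omega P_{jj}(\omega)}\,d\omega\le\int_0^\infty\frac{|g_j|^2+|\omega g_j'|^2}{\omega^2P_{jj}(\omega)}\,d\omega. \tag{19}$$

Write $P(\omega)=D-O$, where $D$ is its diagonal part and $O$ has nonnegative entries. As $P(\omega)$ is positive definite, $|y^*Oy|\le|y|^TO|y|\le y^*Dy$ for every $y$. Thus $P(\omega)\preceq2D$, and so $D^{-1}\preceq2P(\omega)^{-1}$.

Sum (19) over $j$, use this inequality, and diagonalize $K$. The squared component of $b$ at an eigenvalue $\lambda$ receives weight at most

$$\int_0^\infty\frac{4|\psi_\omega(\lambda)|^2(\lambda+\omega)}{\omega^2\lambda}\,d\omega=\int_0^\infty\frac{8\lambda\,d\omega}{(\lambda^2+\omega^2)(\lambda+\omega)}=\frac{2\pi}\lambda.$$

The sum of the left sides of (19) is therefore at most $2\pi\,b^TK^{-1}b$. Since $\Gamma(\mathrm i\omega)b=g/\omega-\mathrm i\Gamma(\omega)b$, Minkowski's inequality proves the claim with the constant $(1+\sqrt{2\pi})^2<13$. ∎

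### B. The sum of the one-step errors

**Proposition IV.2.** *Every detailed-balanced network with $n\ge2$ complexes satisfies*

$$\sum_{j\ \mathrm{unmeasured}}\operatorname{err}(\{j\})\le\sqrt{n/e}+O(n^{3/8}\log n),$$

*with an absolute implied constant.*

*Proof.* Fix a path $\gamma$, and put $H(s)=H_\gamma(s\mathbf 1)$ and $H_j(s)=H_\gamma(z_{\{j\}}(s))$. Since $F$ is a convex combination of the functions (8), it suffices to prove the bound for $\sum_{j\in\mathcal V}\sup_{\omega\ge0}|H_j(\mathrm i\omega)-H(\mathrm i\omega)|$.

*Step 1: an integral formula.* We use the spectral averaging device of [19]. Let $K_\kappa=K+\kappa\sum_{l\in\gamma}e_le_l^T$ for $\kappa\ge0$. From now on, $\Gamma$ and $P$ refer to the Stieltjes matrix $K_\kappa$, and

$$\langle\,\cdot\,\rangle=\int_0^\infty\sum_{l\in\gamma}(\,\cdot\,)\,d\kappa.$$

Integrating the logarithmic derivative of $\det(K_\kappa+Z)/\det K_\kappa$ with respect to $\kappa$ gives

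$$H_\gamma(z)=\exp\big\langle[(K_\kappa+Z)^{-1}-K_\kappa^{-1}]_{ll}\big\rangle.$$

By (17), $|H(\mathrm i\omega)|$ and $|H_j(\mathrm i\omega)|$ are nonincreasing for $\omega\ge0$, and at most $1$. Furthermore,

$$\ell(\omega):=-\log|H(\mathrm i\omega)|=\big\langle[\omega^2K_\kappa^{-1}(K_\kappa^2+\omega^2I)^{-1}]_{ll}\big\rangle. \tag{20}$$

By (16), $H_j=He^{J_j}$ with $J_j(s)=\langle s\Gamma_{jl}(s)^2/P_{jj}(s)\rangle$. Since $H$ is strictly proper, we can choose $\Omega>0$ with $\ell(\Omega)=\log n$.

*Step 2: decay of $H$.* Put $a_j=\langle\Gamma_{jl}(\Omega)^2\rangle$. We have $\partial_\kappa\Gamma_{jj}=-\sum_{l\in\gamma}\Gamma_{jl}^2$, so $a_j$ is the total decrease in $\kappa$ of the positive function $\Gamma_{jj}(\Omega)$. Hence $a_j^2$ is at most the total decrease of its square:

$$a_j^2\le2\langle\Gamma_{jj}(\Omega)\Gamma_{jl}(\Omega)^2\rangle.$$

The entries of $\Gamma(\Omega)$ are nonnegative, and $\lambda(\lambda^2+\omega^2)\le(\lambda+\Omega)^3$ for $\lambda>0$ and $\omega\le\Omega$. Summing over $j$ and using (20) therefore gives

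$$\|a\|_2^2\le2\langle[\Gamma(\Omega)^3]_{ll}\rangle\le2\ell(\omega)/\omega^2\qquad(0<\omega\le\Omega). \tag{21}$$

In this range of frequencies it follows that

$$a_j\omega|H(\mathrm i\omega)|\le a_j\omega e^{-\omega^2\|a\|_2^2/2}\le\frac{a_j}{\sqrt e\,\|a\|_2}. \tag{22}$$

*Step 3: growth of $J_j$.* For given $\kappa$ and $l$, apply Proposition IV.1 to $K_\kappa$ and $b=\Omega\Gamma(\Omega)e_l$. Fix $\epsilon\in(0,\frac12]$ and $0<\omega\le\Omega$. Write $x=\Gamma_{jl}(\Omega)$ and $y=(\beta_jP_{jj}(\omega)/\omega)^{1/2}$. The resolvent identity

$$\Gamma(\mathrm i\omega)=\Gamma(\Omega)+(\Omega-\mathrm i\omega)\Gamma(\mathrm i\omega)\Gamma(\Omega)$$

gives $|\Gamma_{jl}(\mathrm i\omega)|\le x+\sqrt2\,y$.

If $\omega\Gamma_{jj}(\omega)\le\epsilon$, then (18) gives $1/|P_{jj}(\mathrm i\omega)|\le1+3\epsilon$. We combine this with $(x+\sqrt2y)^2\le(1+\epsilon)x^2+3y^2/\epsilon$ and $\omega y^2\le\beta_j$.

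Otherwise, $x\le b_j/\omega\le\Gamma_{jj}(\omega)b_j/\epsilon\le y/\epsilon$, and we use the last bound in (18). In both cases,

$$\frac{\omega|\Gamma_{jl}(\mathrm i\omega)|^2}{|P_{jj}(\mathrm i\omega)|}\le(1+6\epsilon)\omega x^2+5\epsilon^{-2}\beta_j.$$

With $\theta_j=5\epsilon^{-2}\langle\beta_j\rangle$, this yields

$$|J_j(\mathrm i\omega)|\le(1+6\epsilon)a_j\omega+\theta_j\qquad(0<\omega\le\Omega). \tag{23}$$

By Proposition IV.1 and (20),

$$\sum_j\theta_j\le65\epsilon^{-2}\big\langle[\Omega^2K_\kappa^{-1}\Gamma(\Omega)^2]_{ll}\big\rangle\le65\epsilon^{-2}\log n. \tag{24}$$

*Step 4: summation.* Call $j$ exceptional if $a_j\Omega>\epsilon$ or $\theta_j>\epsilon$. By (21) and (24), there are at most $66\epsilon^{-3}\log n$ exceptional indices. Each contributes at most $2$.

For any other $j$ and $\omega\le\Omega$, (23) gives $|J_j(\mathrm i\omega)|\le5\epsilon$. Hence $|H_j-H|\le e^{5\epsilon}|H||J_j|$ at $\mathrm i\omega$. For $\omega\ge\Omega$, monotonicity gives

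$$|H_j(\mathrm i\omega)-H(\mathrm i\omega)|\le|H_j(\mathrm i\Omega)|+|H(\mathrm i\Omega)|\le|H_j(\mathrm i\Omega)-H(\mathrm i\Omega)|+2/n.$$

Using (22)–(24) and $\sum_ja_j\le\sqrt n\|a\|_2$, we conclude that

$$\sum_j\sup_{\omega\ge0}|H_j(\mathrm i\omega)-H(\mathrm i\omega)|\le e^{5\epsilon}(1+6\epsilon)\sqrt{n/e}+O(\epsilon^{-3}\log n).$$

Take $\epsilon=\frac12n^{-1/8}$. ∎

**Theorem IV.3.** *Fix $p\ge1$. If $n\to\infty$ and $1\le k=o(\sqrt n)$, then*

$$E_{\rm db}(n,k)=(1+o(1))\frac k{\sqrt{en}}.$$

*The upper bound is achieved by repeatedly removing an unmeasured complex with the smallest one-step error.*

*Proof.* Each intermediate network is detailed-balanced, has the original DC gain, and has at least $n-k-p$ unmeasured complexes. By Proposition IV.2, each step has relative error at most $(1+o(1))/\sqrt{en}$. The triangle inequality gives the upper bound.

For the lower bound, take Example II.1 with $\sigma=1$ and add the reactions $j+1\to j$ with rate $\delta>0$. This network is detailed-balanced, with $\Xi_{jj}=\delta^{-j}$. Let $\delta\to0$ with $n$ fixed, and evaluate (4) at $\omega=n^{-1/2}$. By continuity,

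$$E_{\rm db}(n,k)\ge(1+1/n)^{-n/2}\,\big|(1+\mathrm in^{-1/2})^k-1\big|=(1+o(1))\frac k{\sqrt{en}}.\qquad∎$$

## V. Examples

### A. The linear pathway and the Gramian bound

In [1], the error caused by removing $j$ is bounded by $2M_{jj}\sqrt{\pi_j^c\pi_j^o}$. Here the nonnegative diagonal matrices $\mathcal P=\operatorname{diag}(\pi^c)$ and $\mathcal Q=\operatorname{diag}(\pi^o)$ satisfy

$$A\mathcal P+\mathcal PA^T+BB^T\preceq0,\qquad A^T\mathcal Q+\mathcal QA+A^TC^TCA\preceq0.$$

Consider the reversible pathway from the last proof, with any $\delta>0$, and let $j<n$. Mass balance gives $M_{nj}=M_{nn}=G(0)=1$ and $(MB)_j\ge1$.

Testing the first inequality with $M^Te_j$ gives $2M_{jj}\pi_j^c\ge1$. The second is equivalent to $\mathcal QM+M^T\mathcal Q-e_ne_n^T\succeq0$. Its principal submatrix on $\{j,n\}$ gives $\pi_n^o\ge\frac12$ and

$$2M_{jj}\pi_j^o\,(2\pi_n^o-1)\ge(\pi_n^o)^2.$$

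Since $2\pi_n^o-1\le(\pi_n^o)^2$, we also have $2M_{jj}\pi_j^o\ge1$.

Thus no choice of these Gramians certifies a relative error below $1$ for any unmeasured complex of this network. Theorem IV.3 guarantees a complex with error at most $(1+o(1))/\sqrt{en}$.

### B. McKeithan's network

McKeithan's open CRN in [1] is a chain in which every later complex can dissociate back to the first. The ring of Proposition III.1 is the case where only the last complex dissociates. By continuity, the proposition remains true when the other dissociation rates are positive and sufficiently small, depending on $n$. Hence, for all large $n$, some McKeithan network has relative error above $0.079$ for every nonempty set of removed unmeasured complexes.

The ring nevertheless has accurate low-order approximations of another kind. Its poles are $\varrho e^{2\pi\mathrm im/n}-1$ for $-n/2<m\le n/2$, where $\varrho=(1-\sigma)^{1/n}$. Each residue has modulus $1/(n\varrho^{n-1})$, and the $m$-th pole is at distance at least $8\varrho m^2/n^2$ from the imaginary axis. Keeping the partial fractions with $|m|\le q$, where $1\le q<n/2$, gives a real model of order $2q+1$ with relative error at most

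$$2\sum_{m>q}\frac{n\sigma}{8(1-\sigma)m^2}\le\frac{\pi a}{2(1-\sigma)q}.$$

For the ring with $k=1$ and large $n$, this is below $6/q$. A modal truncation of fixed order is therefore more accurate than every Kron-reduced model, including those of order $n-1$.

## VI. Conclusions

We have determined the asymptotic minimax error of Kron reduction for single-input single-output SS CRN with a bounded number of measured complexes. For general networks and fixed $k$, it is the constant $c_k$, attained in the limit by a resonant ring. For detailed-balanced networks and $k=o(\sqrt n)$, it is asymptotic to $k/\sqrt{en}$, attained in the limit by a linear pathway. No selection rule can improve these guarantees. The general case with growing $k$, and networks with nonlinear kinetics, are not treated here.
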